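\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bU}{\mathbf U}
\newcommand{\br}{\mathbf r}
\newcommand{\bx}{\mathbf x}

\title{Sharp finite-sample error control for\\ Bayesian prognostic covariate adjustment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian prognostic covariate adjustment borrows historical information through a normal prior, of standard deviation $\lambda$, on the standardized bias of a prognostic model. Walsh et al.\ found its rejection rate to leading order and observed approximate type I error control when the bias is at most $\lambda$. We give an exact theory in the same model, with unknown variance. After a correction to the degrees of freedom, the two-sided 5\% rule controls type I error over this whole range of biases in every trial with at least six subjects. We then treat all rules with symmetric convex acceptance regions, including multi-arm and group sequential tests. If such a rule has error rate $\alpha\le1/12$ on average under the prior, its error rate is at most $\alpha$ at every bias up to $\rho\lambda$. The factor $\rho$ is determined explicitly by the design, is never below $\sqrt{2/\pi}$, and is the best possible whenever two or more statistics are available. It exceeds $0.95$ in balanced trials with up to four active arms and any number of interim looks.
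\end{abstract}

\section{Introduction}

A randomized trial can be made smaller if some of the information about its placebo arm comes from earlier studies. The price is that the type I error rate then depends on how well those studies predict the new one. No gain in power survives a demand for error control under every possible discrepancy \cite{kopp}. The practical question is therefore how large a discrepancy a given analysis can tolerate.

\subsection{Bayesian prognostic covariate adjustment}

Schuler et al.\ \cite{schuler} use historical data to train a prognostic score, which enters the trial analysis as a covariate. Walsh et al.\ \cite{walsh} add a $N(0,\lambda^2)$ prior on $\beta_0/\sigma$, the bias of the score divided by the residual standard deviation. Their main theorem gives the rejection rate of the resulting two-sided rule to leading order, as $n\to\infty$ with $n\lambda^2$ bounded, for two arms and one analysis. They conclude that the type I error rate is approximately at most $\alpha$ when $|\beta_0|/\sigma\le\lambda$. That conclusion rests on plots of the formula and on simulations. Vanderbeek et al.\ \cite{vanderbeek} extend the method to mixture priors and study it by simulation.

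\subsection{Error rates of Bayesian trials}

One line of work averages the type I error rate over a prior; see Best et al.\ \cite{best}. An average does not say at which parameter values the error is controlled. A second line fixes a bound on the bias and constructs a procedure for that bound \cite{donoho,ak}. Recent versions for combining data sources are due to Kimura and Tamano \cite{kimura}, Lin, Bickel and Ding \cite{lin}, and Cui, Yang and Yang \cite{cui}. Our question is different: we ask where a rule calibrated under the prior is already valid. Borrowing with several arms or interim looks has also been studied \cite{menssen,mariani}, with error rates under conflict evaluated numerically.

The closest result that we know is due to Kaplan and Liu \cite{kaplan}. For a scalar normal estimator with a known bound on its root mean squared error, they find numerically that the usual interval based on that bound is conservative at confidence levels above $91.7\%$. This is the known-variance limit of part 2 of our Theorem~\ref{thm:one}. The corresponding critical value, $\sqrt3$, also appears in the analysis of non-coverage as a function of squared bias by Armstrong, Koles\'ar and Plagborg-M{\o}ller \cite{akp}. Kaplan and Liu treat standard errors as known, and they place vector parameters outside their scope.

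\subsection{Our contributions}

Theorem~\ref{thm:one} replaces the leading-order rate of \cite{walsh} by an exact one, and approximate error control by a sharp inequality. It also gives the exact worst-case size of the original rule, which is above its nominal level.

Theorem~\ref{thm:many} is our main result. For any collection of treatment contrasts and looks, it identifies the exact range of biases on which average error control implies ordinary frequentist control for all symmetric convex rules. The range does not depend on the level (up to $1/12$) or on the residual degrees of freedom. To our knowledge the result is new even when the variance is known. Its proof uses a relative of Ehrhard's inequality \cite{ehrhard}, which we take from Ishige, Salani and Takatsu \cite{ist}, and a new comparison between normal variables with the same mean absolute value.

Section~\ref{sec:background} fixes notation and Section~\ref{sec:proposal} defines the rules. The theorems are in Section~\ref{sec:theory}, and Section~\ref{sec:designs} evaluates them for standard designs. Proofs are collected in Appendix~\ref{sec:proofs}.

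\section{Background}\label{sec:background}

\subsection{Setup}

We condition on the prognostic scores and treatment assignments, and assume
\begin{equation}\label{eq:model}
\bY=\bX\beta+\sigma\varepsilon,\qquad \varepsilon\sim N(0,I_n),\qquad \beta=(\beta_0,\dots,\beta_{d-1})^T .
\end{equation}
The matrix $\bX$ has full column rank and first column $\mathbf 1$, and $\nu=n-d\ge1$. The model of \cite{walsh} has $d=3$, outcomes $Y_i-\bar M$ and rows $(1,W_i,M_i-\bar M)$, where $W_i$ is the treatment indicator and $M_i$ is the score. Then $\beta_0$ is the bias of the score and $\beta_1$ is the treatment effect. Further columns may represent other arms or covariates. The prior width $\lambda>0$ is fixed in advance, and
\[
x=\frac{\beta_0}{\lambda\sigma}
\]
is the bias measured in prior standard deviations.

Throughout, $Z$ is standard normal with density $\phi$ and distribution function $\Phi$. We write $F$ and $f$ for the distribution function and density of $\chi_\nu$, both zero on $(-\infty,0)$. The number $c_{\nu,\alpha}$ satisfies $\Prob(|t_\nu|>c_{\nu,\alpha})=\alpha$.

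\subsection{The posterior}

Let $\hat\beta$ be the least squares estimate, $R^2$ the residual sum of squares and $C=(\bX^T\bX)^{-1}$, with indices starting at $0$. Take $\beta_0\mid\sigma\sim N(0,\lambda^2\sigma^2)$ and flat priors on the other coefficients. Given $\sigma$, the posterior of $\beta$ is $N(\mu,\sigma^2V)$, where
\[
V=(\bX^T\bX+\lambda^{-2}e_0e_0^T)^{-1},\qquad \mu=V\bX^T\bY .
\]
Put $S^2=\bY^T\bY-\mu^TV^{-1}\mu$ and $L=C_{00}+\lambda^2$. The Sherman--Morrison formula gives $V=C-Ce_0e_0^TC/L$, so
\begin{equation}\label{eq:post}
\mu_1=\hat\beta_1-\frac{C_{01}}{L}\hat\beta_0,\qquad
V_{11}=C_{11}-\frac{C_{01}^2}{L},\qquad
S^2=R^2+\frac{\hat\beta_0^2}{L}.
\end{equation}
These three quantities agree with those of \cite{walsh}, whose two-sided rule rejects when $|\mu_1|>c_{n,\alpha}\sqrt{V_{11}S^2/n}$.

\section{Our proposal}\label{sec:proposal}

\subsection{One treatment effect}

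For $k>0$, the \emph{posterior rule} rejects $\beta_1=0$ when $\mu_1^2>kV_{11}S^2$. The \emph{residual rule} rejects when $\mu_1^2>kV_{11}R^2$. Call their rejection rates $P_S$ and $P_R$. Since $S\ge R$, we always have $P_S\le P_R$.

The rule of \cite{walsh} is the posterior rule with $k=c_{n,\alpha}^2/n$. We propose $k=c_{\nu,\alpha}^2/\nu$. The posterior rule then remains Bayesian: a flat prior on $(\beta_1,\dots,\beta_{d-1},\sigma)$ gives $\sigma$ the posterior density proportional to $\sigma^{-\nu-1}e^{-S^2/(2\sigma^2)}$, so that $(\beta_1-\mu_1)/\sqrt{V_{11}S^2/\nu}$ has posterior distribution $t_\nu$.

\subsection{Several arms and interim looks}\label{sec:several}

Let $\theta_1,\dots,\theta_J$ be linear combinations of $\beta_1,\dots,\beta_{d-1}$, with repetitions allowed. Let $\hat\theta_j$ be the posterior mean of $\theta_j$ computed from the first $n_j$ subjects. The $n_j$ are fixed in advance, and all looks use the same model, including the same centering of the scores. We assume that the design at the earliest look has full rank, and we take $R$ and $\nu$ from that look. With a single look they are the quantities defined above.

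The definition of $V$ gives $\mu-\beta=V\bX^T(\sigma\varepsilon+\beta_0\mathbf 1)-\beta_0e_0$, and likewise at each look. Hence $\bU=(\hat\theta-\theta)/\sigma$ equals $A(\varepsilon+\lambda x\mathbf 1)$ for a known matrix $A$. We discard linearly redundant coordinates, so that $AA^T$ is positive definite and $J$ counts those that remain. The rows of $A$ are orthogonal to the residual space of the earliest look. With $\br=\lambda A\mathbf 1$ and $\Sigma=AA^T+\br\br^T$, it follows that
\begin{equation}\label{eq:canonical}
\bU\sim N(x\br,\ \Sigma-\br\br^T)\quad\text{and}\quad R/\sigma\sim\chi_\nu\quad\text{are independent.}
\end{equation}

A \emph{symmetric convex rule} is specified by a seminorm $\psi$ on $\R^J$. It rejects a hypothesized value $\theta^0$ when $\psi(\hat\theta-\theta^0)>R$. Its type I error rate and its average error rate under the prior are
\[
\alpha_\psi(x)=\Prob\{\psi(\hat\theta-\theta)>R\},\qquad \bar\alpha_\psi=\E\,\alpha_\psi(Z).
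\]
The choice $\psi(u)=\max_j|u_j|/c_j$ gives two-sided Dunnett tests, all pairwise comparisons and two-sided group sequential boundaries. In that case $\alpha_\psi(x)$ bounds the probability of rejecting any true hypothesis $\theta_j=0$, whichever of the others are true.

The average $\bar\alpha_\psi$ is a central multivariate $t$ probability. With a single look, $\sigma^2\Sigma$ is the posterior covariance of $\theta$ given $\sigma$. The region $\{\theta:\psi(\hat\theta-\theta)\le S\}$ then has posterior probability $1-\bar\alpha_\psi$ under the flat prior above, and frequentist coverage at least $1-\alpha_\psi(x)$.

\section{Finite-sample behavior}\label{sec:theory}

We first treat the setting of the main theorem of \cite{walsh}.

\begin{theorem}\label{thm:one}
Let $\alpha=\Prob(t_\nu^2>\nu k)$, and put
\[
\Delta=\frac{\beta_1}{\sigma\sqrt{V_{11}}},\qquad r=-\frac{\lambda C_{01}}{L\sqrt{V_{11}}},\qquad w=\frac{\lambda^2}{L}.
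\]
\begin{enumerate}
\item For all parameter values, $P_R=\E F(|U|/\sqrt k)$ and $P_S=\E F\big(\sqrt{(U^2/k-D^2)_+}\big)$, where
\[
\begin{pmatrix}U\\ D\end{pmatrix}\sim N\left(\begin{pmatrix}\Delta+rx\\ \sqrt w\,x\end{pmatrix},
\begin{pmatrix}1-r^2&-r\sqrt w\\ -r\sqrt w&1-w\end{pmatrix}\right).
\]
\item If $(\nu-2)k\ge3$, $\beta_1=0$ and $|\beta_0|/\sigma\le\lambda$, then
\[
P_S\le P_R\le\alpha .
\]
For every design, both rates tend to $\alpha$ when $\beta_0=\beta_1=0$ and $\lambda\to\infty$.
\item Suppose that $C_{01}\ne0$ and $\beta_1=0$, and fix $x$. If $|x|>1$, or if $|x|=1$ and $(\nu-2)k<3$, then $P_R>\alpha$ for all sufficiently small $\lambda$.
\end{enumerate}
\end{theorem}

In the model of \cite{walsh}, $C_{01}=-pC_{11}\ne0$, where $p$ is the treated fraction. So for the residual rule neither the range of biases nor the condition on $k$ can be relaxed.

For the rules of Section~\ref{sec:several}, the design matters through one number,
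\[
a=\sqrt{\br^T\Sigma^{-1}\br}\in[0,1).
\]
This is the multiple correlation between $x$ and $\bU$ when $x$ is drawn from its prior. If $a=0$, then $\alpha_\psi$ is constant. For $0<a<1$, define $\rho(a)$ as the unique positive solution of
\begin{equation}\label{eq:rho}
\E\left|a\rho+\sqrt{1-a^2}\,Z\right|=\sqrt{2/\pi},
\end{equation}
and set $\rho(0)=1$. The solution exists and is unique because the left side increases continuously from $\sqrt{2(1-a^2)/\pi}$ to infinity.

\begin{theorem}\label{thm:many}
Assume \eqref{eq:canonical}, with $\nu\ge2$ and $0<a<1$.
\begin{enumerate}
\item Every symmetric convex rule with $\bar\alpha_\psi\le1/12$ satisfies
\[
\alpha_\psi(x)\le\bar\alpha_\psi\qquad\text{whenever } |x|\le\rho(a),\text{ that is, } |\beta_0|/\sigma\le\rho(a)\lambda .
\]
\item Let $J\ge2$. For every $\alpha\in(0,1)$ and every $x$ with $|x|>\rho(a)$, some symmetric convex rule has $\bar\alpha_\psi=\alpha$ and $\alpha_\psi(x)>\alpha$. Its seminorm can be taken to be the maximum of two absolute linear forms.
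\item The function $\rho$ is nonincreasing, with $\rho(0+)=1$ and $\rho(1-)=\sqrt{2/\pi}$.
\end{enumerate}
\end{theorem}

Appendix~\ref{sec:further} extends part 1 to informative priors on any number of coefficients.

\subsection{Power}

Suppose that the two arms have the same mean score. Then $\sigma\sqrt{V_{11}}(\Delta+rx)$ and $V_{11}(1-r^2)$ are exactly the quantities $\tau$ and $\hat V$ of \cite{walsh}. Their formula results from ours on replacing $S^2/n$ by its leading term and the $t$ quantile by a normal one.

The residual rule is at least as powerful as the posterior rule at every parameter value. Averaging over the prior makes $U$ a $N(\Delta,1)$ variable, so its average power is that of a $t$-test with noncentrality $\beta_1/(\sigma\sqrt{V_{11}})$. This exceeds the power of ordinary covariate adjustment when $C_{01}\ne0$ and $\beta_1\neq0$, because $V_{11}<C_{11}$. The gain is not pointwise. When the bias cancels the effect, so that $\Delta=-rx\ne0$, both rules reject with probability less than $\alpha$.

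\subsection{Type I error}

With our choice of $k$, the condition in Theorem~\ref{thm:one} reads
\[
c_{\nu,\alpha}^2\ge\frac{3\nu}{\nu-2},\qquad \nu\ge3 .
\]
It holds for all $\nu\ge3$ when $\alpha\le0.05$. For $\nu\ge10$ the right side is at most $3.75$, while $c_{\nu,0.05}^2>3.84$. For $5\le\nu\le9$ it is at most $5$, while $c_{\nu,0.05}>2.26$. Finally $c_{4,0.05}>2.77$ and $c_{3,0.05}>3.18$. Both corrected rules are therefore valid for $|\beta_0|/\sigma\le\lambda$ in the model of \cite{walsh} whenever $n\ge6$. This holds for every full-rank design, and hence also unconditionally.

For the original rule, the condition on $k$ holds if $\alpha\le0.05$ and $n\ge23$. Its supremum type I error rate over $\lambda>0$ and $|\beta_0|/\sigma\le\lambda$ is then exactly
\[
\Prob\left(|t_{n-3}|>c_{n,\alpha}\sqrt{(n-3)/n}\right)>\alpha .
\]
At $\alpha=0.05$ this is about $0.063$ for $n=30$ and $0.054$ for $n=100$.

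Theorem~\ref{thm:many} also gives a large-sample guarantee that needs only asymptotic normality. It allows non-normal errors, robust covariance estimates and a new variance estimate at each look.

\begin{corollary}\label{cor:limit}
Let $\bU_n$ converge in distribution to $N(x\br,\Sigma-\br\br^T)$, with positive definite covariance, and let $\hat c_{nj}\to c_j>0$ in probability. Suppose that $\Prob(\max_j|G_j|/c_j>1)=\alpha<1/12$ for $G\sim N(0,\Sigma)$. If $|x|\le\rho(a)$, then
$\lim_n\Prob(\max_j|U_{nj}|/\hat c_{nj}>1)\le\alpha$.
\end{corollary}

\section{Performance in standard designs}\label{sec:designs}

Consider a placebo arm and any number of active arms, each active arm having its own indicator column. Let the $\theta_j$ be linear combinations of the treatment effects. Call the design \emph{balanced} if the allocation fractions are the same at every look, and every covariate column sums to zero within each arm at every look. Let $p$ be the total fraction on active treatment.

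\begin{lemma}\label{lem:design}
In a balanced design, for every $\lambda$ and every schedule of looks,
\[
a^2\le1-\sqrt{\frac{1-p}{p}}\,\arctan\sqrt{\frac{p}{1-p}} .
\]
With a single look, $a^2\le(1-\sqrt{1-p})/(1+\sqrt{1-p})$.
\end{lemma}

Table~\ref{tab:rho} shows the resulting guarantees. Multiplicity costs less than 5\% of the tolerated bias in all of these designs. Without balance, $a$ can be computed directly from the matrix $A$.

\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\toprule
Number of active arms & 1 & 2 & 3 & 4\\
\midrule
One look & 1 & 0.974 & 0.966 & 0.960\\
Any number of looks & 0.980 & 0.967 & 0.958 & 0.951\\
\bottomrule
\end{tabular}
\caption{Guaranteed tolerance for $|\beta_0|/\sigma$, in units of $\lambda$, for 5\% rules in balanced designs with equal arms and $\nu\ge3$. The entry $1$ is from Theorem~\ref{thm:one}. The others solve \eqref{eq:rho} at the bounds of Lemma~\ref{lem:design} and are rounded to three decimals.}
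\label{tab:rho}
\end{table}

\section{Discussion}

For one treatment effect, the prior standard deviation is a valid bound on the bias in finite samples. For several statistics it must be reduced by the factor $\rho(a)$, and by no more. The two answers differ because a single statistic is protected by a bound on the second moment of its error, while a general convex rule requires the first-moment condition \eqref{eq:rho}.

The results have limits. They concern two-sided rules, and one tail may carry more than half of the error. The finite-sample statements assume normal errors with a common variance, and with interim looks they use the variance estimate from the first look. Mixture priors, and values of $\lambda$ chosen from the trial outcomes, are not covered. Finally, although the radius in Theorem~\ref{thm:many} is sharp, we do not claim that the level $1/12$ is the largest possible.

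\begin{thebibliography}{99}
\bibitem{ak} T.~B. Armstrong and M. Koles\'ar. Optimal inference in a class of regression models. \emph{Econometrica} 86, 2018.
\bibitem{akp} T.~B. Armstrong, M. Koles\'ar and M. Plagborg-M{\o}ller. Robust empirical Bayes confidence intervals. \emph{Econometrica} 90, 2022.
\bibitem{best} N. Best, M. Ajimi, B. Neuenschwander, G. Saint-Hilary and S. Wandel. Beyond the classical type I error: Bayesian metrics for Bayesian designs using informative priors. \emph{Statistics in Biopharmaceutical Research}, 2024.
\bibitem{cui} B. Cui, Y. Yang and F. Yang. When does observational data help? Power and sample size calculation for combining randomized trials and observational studies. arXiv:2612.25961, 2026.
\bibitem{donoho} D.~L. Donoho. Statistical estimation and optimal recovery. \emph{Annals of Statistics} 22, 1994.
\bibitem{ehrhard} A. Ehrhard. Sym\'etrisation dans l'espace de Gauss. \emph{Mathematica Scandinavica} 53, 1983.
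\bibitem{fogarty} C.~B. Fogarty. Gaussian comparison above the median. arXiv:2607.06874, 2026.
\bibitem{ist} K. Ishige, P. Salani and A. Takatsu. Characterization of $F$-concavity preserved by the Dirichlet heat flow. \emph{Transactions of the American Mathematical Society} 377, 2024. Theorem numbering follows arXiv:2207.13449.
\bibitem{jt} C. Jennison and B.~W. Turnbull. Group-sequential analysis incorporating covariate information. \emph{Journal of the American Statistical Association} 92, 1997.
\bibitem{kaplan} D.~M. Kaplan and X. Liu. Confidence intervals for intentionally biased estimators. arXiv:2502.00450.
\bibitem{kn} S. Karlin and A. Novikoff. Generalized convex inequalities. \emph{Pacific Journal of Mathematics} 13, 1963.
\bibitem{kimura} Y. Kimura and S. Tamano. Error-controlled borrowing from external data using Wasserstein ambiguity sets. arXiv:2602.20503, 2026.
\bibitem{kopp} A. Kopp-Schneider, S. Calderazzo and M. Wiesenfarth. Power gains by using external information in clinical trials are typically not possible when requiring strict type I error control. \emph{Biometrical Journal} 62, 2020.
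\bibitem{lin} Z. Lin, P.~J. Bickel and P. Ding. Introducing the b-value: combining unbiased and biased estimators from a sensitivity analysis perspective. arXiv:2602.16310, 2026.
\bibitem{mariani} F. Mariani, S. Golchi, S. Gubbiotti and F. De Santis. Frequentist-calibrated Bayesian group sequential design with dynamic borrowing. arXiv:2607.29108, 2026.
\bibitem{menssen} M. Menssen, C. Kneuer, G. Akyianu, C. R\"over, T. Friede and F. Schaarschmidt. Including historical control data in simultaneous inference for pre-clinical multi-arm studies. arXiv:2603.11730, 2026.
\bibitem{schuler} A. Schuler, D. Walsh, D. Hall, J. Walsh and C. Fisher. Increasing the efficiency of randomized trial estimates via linear adjustment for a prognostic score. \emph{International Journal of Biostatistics} 18, 2022.
\bibitem{vanderbeek} A.~M. Vanderbeek, A. Sabbaghi, J.~R. Walsh and C.~K. Fisher. Bayesian prognostic covariate adjustment with additive mixture priors. arXiv:2310.18027, 2023.
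\bibitem{walsh} D. Walsh, A. Schuler, D. Hall, J. Walsh and C. Fisher. Bayesian prognostic covariate adjustment. arXiv:2012.13112, 2020.
\end{thebibliography}

\appendix

\section{Proofs of technical results}\label{sec:proofs}

\subsection{One treatment effect}

\begin{lemma}\label{lem:student}
For $\delta\ge0$ let $P(\delta)=\Prob\{(Z+\delta)^2>k(1+\delta^2)\chi_\nu^2\}$, with $Z$ and $\chi_\nu$ independent. If $(\nu-2)k\ge3$, then $P$ is strictly decreasing. Otherwise $P(\delta)>P(0)$ for all small $\delta>0$.
\end{lemma}

\begin{proof}
Define
\[
y(z)=\int_0^\infty\sinh(zt)\,t^{\nu-1}e^{-t^2/2}\,dt,\qquad K(z^2)=\frac{zy'(z)}{y(z)}-1 .
\]
The function $y$ is an odd power series with positive coefficients, so $\log y$ is convex in $\log z$. Hence $K$ is smooth and nondecreasing on $[0,\infty)$, with $K(0)=0$. Integration by parts gives $y''=zy'+\nu y$. With $\eta=\nu+1$, this becomes
\begin{equation}\label{eq:riccati}
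2vK'(v)=\Psi(v,K(v)),\qquad \Psi(v,s)=v(\eta+s)-s(1+s).
\end{equation}
In particular $K'(0)=\eta/3$.

Put $u=\delta^2$ and $h=\sqrt{k(1+u)}$. Differentiating $P(\delta)=\E[\Phi(\delta-h\chi_\nu)+\Phi(-\delta-h\chi_\nu)]$ gives
\[
P'(\delta)=2\phi(\delta)\,\E\left[e^{-h^2\chi_\nu^2/2}\left\{\sinh(h\delta\chi_\nu)-\frac{h\delta\chi_\nu}{1+u}\cosh(h\delta\chi_\nu)\right\}\right].
\]
After the substitution $t=\sqrt{1+h^2}\,\chi_\nu$, this is a positive multiple of $y(z)-zy'(z)/(1+u)$ at $z=h\delta/\sqrt{1+h^2}$. So for $\delta>0$, $P'(\delta)$ has the sign of
\begin{equation}\label{eq:sign}
u-K(v_k(u)),\qquad v_k(u)=\frac{ku(1+u)}{1+k+ku}.
\end{equation}
As $u\to0$ this equals $u\{3-(\nu-2)k\}/\{3(1+k)\}+O(u^2)$, which proves the last assertion.

Now let $(\nu-2)k\ge3$, so that $\eta>3$. Since $v_k$ increases with $k$,
\[
v_k(u)\ge v(u):=\frac{3u(1+u)}{\eta+3u}.
\]
Direct calculation shows, for $u>0$, that
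\[
v(u)\le u,\qquad \Psi(v(u),u)=\frac{2\eta}{3}v(u),\qquad
\frac{\eta}{3}v'(u)-1=\frac{(\eta-3)(2\eta u+3u^2)}{(\eta+3u)^2}>0 .
\]
Let $g(u)=K(v(u))-u$. At any $u>0$ with $g(u)\le0$, writing $v=v(u)$, we have
\[
\Psi(v,K(v))-\Psi(v,u)=g(u)\{v-1-K(v)-u\}\ge0 .
\]
By \eqref{eq:riccati}, $K'(v)\ge\eta/3$ there, and so $g'(u)>0$. Suppose that $g(u_1)\le0$ for some $u_1>0$. Since $g(0)=0$, the minimum of $g$ on $[0,u_1]$ is attained at a positive point, where $g\le0$ and $g'\le0$. This is a contradiction. Thus $g>0$ on $(0,\infty)$, and \eqref{eq:sign} is negative.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
1. Put $U=\mu_1/(\sigma\sqrt{V_{11}})$ and $D=\hat\beta_0/(\sigma\sqrt L)$. The vector $\hat\beta\sim N(\beta,\sigma^2C)$ is independent of $R/\sigma\sim\chi_\nu$. By \eqref{eq:post} the means are as stated, $\operatorname{Var}D=C_{00}/L=1-w$, and
\[
\operatorname{Var}(\mu_1/\sigma)=V_{11}-\lambda^2C_{01}^2/L^2,\qquad
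\operatorname{Cov}(\mu_1/\sigma,\hat\beta_0/\sigma)=\lambda^2C_{01}/L .
\]
This gives the covariance matrix, and $|r|<1$ because $C$ is positive definite. The two rejection events are $R^2/\sigma^2<U^2/k$ and $R^2/\sigma^2<U^2/k-D^2$.

2. When $\beta_1=0$, $|U|$ is stochastically increasing in $|x|$. At $|x|=1$ we have $P_R=P(\delta)$ with $\delta=|r|/\sqrt{1-r^2}$. Lemma~\ref{lem:student} gives $P(\delta)\le P(0)=\alpha$. If $x=0$ and $\lambda\to\infty$, then $r\to0$ and $w\to1$. So $(U,D)$ converges in distribution to $(Z,0)$, and both rates tend to $\alpha$.

3. Here $r\ne0$, and $r\to0$ as $\lambda\to0$. The case $|x|=1$ follows from Lemma~\ref{lem:student}. For $|x|>1$, the density of $U$ has the expansion
\[
\phi(t)\left\{1+rxt+\tfrac12r^2(x^2-1)(t^2-1)\right\}+O(|r|^3)\quad\text{in }L^1(\R).
\]
Therefore $P_R-\alpha=\frac12r^2(x^2-1)\operatorname{Cov}\{Z^2,F(|Z|/\sqrt k)\}+O(|r|^3)$. The covariance is positive, since both variables increase strictly with $|Z|$.
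\end{proof}

\subsection{Symmetric convex rules}

From now on $\nu\ge2$. The density $f$ is then bounded and Lipschitz on $\R$. It is nondecreasing up to its mode $y_0=\sqrt{\nu-1}$ and decreasing afterwards. We will use the bound
\begin{equation}\label{eq:mode}
F(y_0)>0.393 .
\end{equation}
The values for $\nu=2$ and $\nu=3$ are $1-e^{-1/2}=0.3934\ldots$ and $0.427\ldots$. For the rest, let $g$ be the $\chi^2_{\nu+2}$ density. Integration by parts gives
\[
\Prob(\chi^2_{\nu+2}\le\nu+1)-\Prob(\chi^2_\nu\le\nu-1)=\int_{\nu-1}^{\nu+1}g(t)\,dt-2g(\nu-1).
\]
This is nonnegative, because $g$ is unimodal and $g(\nu+1)/g(\nu-1)=e^{-1}\{(\nu+1)/(\nu-1)\}^{\nu/2}\ge1$.

We need one external result, the case of \cite[Theorem 1.6]{ist} in which the domain is the whole space.

\begin{quote}
Let $\Lambda\in C^2(0,1)$ satisfy $\Lambda'>0$ and $\Lambda(0+)=-\infty$, and let $h$ be its inverse. Suppose that $(\log h')'$ is concave. If $g:\R^m\to(0,1)$ and $\Lambda\circ g$ is concave, then $\Lambda\circ g_t$ is concave for all $t>0$, where $g_t$ is the bounded solution of the heat equation with initial value $g$.
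\end{quote}

\begin{lemma}\label{lem:convex}
If $q:\R^m\to[0,\infty)$ is convex and $\xi$ is a centered Gaussian vector, possibly degenerate, then $z\mapsto F^{-1}(\E F(q(z+\xi)))$ is convex. Here $F^{-1}$ maps $[0,1)$ onto $[0,\infty)$.
\end{lemma}

\begin{proof}
Take $\Lambda(s)=-F^{-1}(1-s)$. Its inverse is $h(y)=1-F(-y)$ for $y<0$, and $(\log h')'(y)=(\nu-1)/y-y$ is concave there. Applying the quoted result to $g=1-F\circ q$ proves the claim when $q>0$ and $\xi$ is standard. A linear change of variables covers every nonsingular covariance. In general, add $\epsilon$ to $q$ and $\epsilon I$ to the covariance, and let $\epsilon\to0$. Convexity passes to the pointwise limit.
\end{proof}

Put $m(\delta)=\E|Z+\delta|$ and $\alpha_0=2\Phi(-1.73)=0.0836\ldots$, which exceeds $1/12$. The next lemma is the main step.

\begin{lemma}\label{lem:affine}
Let $u\in\R$ and $b\ge0$. For $\delta\ge0$ put $b_\delta=b\,m(0)/m(\delta)$ and $P(\delta)=\E F(u+b_\delta|Z+\delta|)$. If $P(0)<\alpha_0$, then $P(\delta)\le P(0)$ for all $\delta\ge0$.
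\end{lemma}

\begin{proof}
We may assume $b>0$. If the conclusion failed, there would be a $\delta>0$ with $P(\delta)<\alpha_0$ and $P'(\delta)>0$. So we fix $\delta>0$ with $P(\delta)<\alpha_0$ and show that $P'(\delta)\le0$.

\emph{Step 1: a formula for the derivative.} Let $\kappa=m'(\delta)/m(\delta)>0$, and define
\[
H(t)=\int_0^t\phi(s)\{\sinh(\delta s)-\kappa s\cosh(\delta s)\}\,ds .
\]
We have $H(0)=0$. Also $H(\infty)=0$, because $\E\operatorname{sgn}(Z+\delta)=m'(\delta)=\kappa m(\delta)$. Since $\tanh(\delta s)/s$ is strictly decreasing, the integrand changes sign once, from positive to negative. Thus $H>0$ on $(0,\infty)$. Differentiating, folding the integral at zero and integrating by parts, we get
\begin{align}
P'(\delta)&=b_\delta\,\E\big[f(u+b_\delta|Z+\delta|)\{\operatorname{sgn}(Z+\delta)-\kappa|Z+\delta|\}\big]\notag\\
&=2e^{-\delta^2/2}b_\delta\int_0^\infty f(u+b_\delta t)H'(t)\,dt
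=-2e^{-\delta^2/2}b_\delta^2\int_0^\infty f'(u+b_\delta t)H(t)\,dt .\label{eq:derivative}
\end{align}

\emph{Step 2: passage to three dimensions.} Let $T=|\delta e+G|$, where $e$ is a unit vector and $G$ is standard normal in $\R^3$. The density of $T$ is
\begin{equation}\label{eq:chi3}
(t/\delta)\{\phi(t-\delta)-\phi(t+\delta)\},\qquad t>0,
\end{equation}
which is proportional to $\tilde H(t)=t\sinh(\delta t)\phi(t)$. We claim that $H/\tilde H$ is nonincreasing. For any $\gamma>0$,
\[
(H-\gamma\tilde H)'(t)=\phi(t)\sinh(\delta t)\left\{1-\gamma+\gamma t^2-(\kappa+\gamma\delta)\,t\coth(\delta t)\right\}.
\]
The expression in braces is convex in $t^2$, by the expansion $z\coth z=1+\sum_{j\ge1}2z^2/(z^2+j^2\pi^2)$. It therefore cannot take the signs $-,+,-$ in that order. If $H/\tilde H$ increased between $t_1<t_2$, some $\gamma>0$ would make $H-\gamma\tilde H$ negative at $t_1$ and positive at $t_2$. This function vanishes at $0$ and $\infty$, so its derivative would take exactly those signs. The claim follows.

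Since $F(u)\le P(\delta)<F(y_0)$, the point $t_0=(y_0-u)/b_\delta$ is positive. Take $\gamma=H(t_0)/\tilde H(t_0)$. Both $f'(u+b_\delta t)$ and $(H-\gamma\tilde H)(t)$ are nonnegative before $t_0$ and nonpositive after it. Hence
\[
\int_0^\infty f'(u+b_\delta t)H(t)\,dt\ge\gamma\int_0^\infty f'(u+b_\delta t)\tilde H(t)\,dt .
\]
Put $\Gamma(y)=\E F(y+b_\delta T)$. This function is twice continuously differentiable, and the right side is a positive multiple of $\Gamma''(u)$. By \eqref{eq:derivative}, it remains to show that $\Gamma''(u)\ge0$.

\emph{Step 3: a bound on $\Gamma(u)$.} Define $c=c(\delta)$ by $\Prob(|Z+\delta|>c)=\alpha_0$. The density ratio of $T$ to $|Z+\delta|$ is $t\tanh(\delta t)/\delta$, which increases in $t$. The function $F(u+b_\delta t)$ takes values in $[0,1]$, and its mean at $t=|Z+\delta|$ is below $\alpha_0$. The Neyman--Pearson lemma and integration of \eqref{eq:chi3} give
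\[
\Gamma(u)\le\Prob(T>c)=\alpha_0+B(\delta),\qquad B(\delta)=2\phi(c)e^{-\delta^2/2}\,\frac{\sinh(c\delta)}{\delta}.
\]
Implicit differentiation yields $c'(\delta)=\tanh(c\delta)$, and so
\[
(\log B)'(\delta)=c\{\coth(c\delta)-\tanh(c\delta)\}-\frac1\delta=\frac{2c}{\sinh(2c\delta)}-\frac1\delta<0 .
\]
Since $c(0)=1.73$, we conclude from \eqref{eq:mode} that
\[
\Gamma(u)\le2\Phi(-1.73)+3.46\,\phi(1.73)=0.3927\ldots<F(y_0).
\]

\emph{Step 4: convexity.} Apply Lemma~\ref{lem:convex} to $q(y,z)=(y+b_\delta|z|)_+$ on $\R\times\R^3$, with $\xi=(0,G)$, and set $z=\delta e$. This shows that $F^{-1}\circ\Gamma$ is convex. By Step 3 its values near $u$ lie in $[0,y_0]$, where $F$ is convex and increasing. So $\Gamma$ is convex near $u$, and $\Gamma''(u)\ge0$.
\end{proof}

We pass from affine to convex functions by a crossing argument of the kind used by Karlin and Novikoff \cite{kn}.

\begin{lemma}\label{lem:compare}
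Let $Q:\R\to[0,\infty)$ be even and convex, with $\bar\alpha:=\E F(Q(Z))<\alpha_0$. Let $X$ be normal with variance $s^2\in(0,1)$ and $\E|X|\le\E|Z|$. Then $\E F(Q(X))\le\bar\alpha$.
\end{lemma}

\begin{proof}
The function $Q$ is nondecreasing on $[0,\infty)$, and $|X|$ increases stochastically with $|\E X|$. So we may assume that $\E|X|=\E|Z|$ and $\E X>0$. Then $X$ has the law of $s(Z+\delta)$, where $\delta>0$ and $s=m(0)/m(\delta)$. The density ratio of $|X|$ to $|Z|$ is
\begin{equation}\label{eq:ratio}
\ell(t)=s^{-1}\exp\{-\delta^2/2-(s^{-2}-1)t^2/2\}\cosh(\delta t/s),\qquad t\ge0 .
\end{equation}
Its logarithm is strictly concave in $t^2$ and tends to $-\infty$. For $0<c<\max\ell$, the set $I_c=\{\ell\ge c\}$ is therefore a nondegenerate compact interval whose endpoints are continuous in $c$. It grows to $[0,\infty)$ as $c\downarrow0$ and shrinks to a point as $c\uparrow\max\ell$.

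Let $Q_c$ be the affine function that agrees with $Q$ at the endpoints of $I_c$. Its slope is nonnegative. We have $Q_c\ge Q$ on $I_c$ and $Q_c\le Q$ on the rest of $[0,\infty)$. Thus $(F\circ Q_c-F\circ Q)(\ell-c)\ge0$. Put $\bar\alpha_c=\E F(Q_c(|Z|))$. Taking expectations at $|Z|$ gives
\begin{equation}\label{eq:secant}
\E F(Q(X))\le\E F(Q_c(|X|))-c(\bar\alpha_c-\bar\alpha).
\end{equation}
The function $c\mapsto\bar\alpha_c$ is continuous and satisfies
\[
\bar\alpha-\Prob(|Z|\notin I_c)\le\bar\alpha_c\le\bar\alpha+\Prob(|Z|\in I_c).
\]
Hence it either takes the value $\bar\alpha$ or approaches it at one end of its domain. Choose $c_j$ with $\bar\alpha_{c_j}\to\bar\alpha$. For large $j$ we have $\bar\alpha_{c_j}<\alpha_0$, so Lemma~\ref{lem:affine} gives $\E F(Q_{c_j}(|X|))\le\bar\alpha_{c_j}$. The $c_j$ are bounded, and the result follows on letting $j\to\infty$ in \eqref{eq:secant}.
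\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
1. Put $v=\Sigma^{-1}\br/a$, $X=v^T\bU$ and $\xi=\bU-X\br/a$. Since $v^T\br=a$ and $v^T\Sigma v=1$, we have $X\sim N(ax,1-a^2)$. The vector $\xi$ is centered Gaussian, and its law does not depend on $x$. It is independent of $X$, because
\[
\operatorname{Cov}(\xi,X)=(\Sigma-\br\br^T)v-(1-a^2)\br/a=0 .
\]
Define $Q(t)=F^{-1}(\E F(\psi(t\br/a+\xi)))$. This function is convex by Lemma~\ref{lem:convex}, and it is even because $\psi$ and the law of $\xi$ are symmetric. We have $\alpha_\psi(x)=\E F(Q(X))$. Averaging over $x\sim N(0,1)$ makes $X$ standard normal, so $\bar\alpha_\psi=\E F(Q(Z))$. Finally, $|x|\le\rho(a)$ is equivalent to $\E|X|\le\E|Z|$. Lemma~\ref{lem:compare} applies.

2. As $J\ge2$, there is a vector $\tilde v$ with $\tilde v^T\br=0$ and $\tilde v^T\Sigma\tilde v=1$. For every $x$, $\tilde v^T\bU$ is standard normal and independent of $X$. Let
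\[
\psi_\epsilon(u)=b_\epsilon\big(|\tilde v^Tu|+\epsilon|v^Tu|\big)=b_\epsilon\max_\pm|(\tilde v\pm\epsilon v)^Tu|,
\]
with $b_\epsilon$ chosen to make $\bar\alpha_{\psi_\epsilon}=\alpha$. As $\epsilon\downarrow0$, $b_\epsilon$ tends to the positive solution of $\E F(b|Z|)=\alpha$. Since $f$ is Lipschitz, Taylor expansion of $F$ gives
\[
\alpha_{\psi_\epsilon}(x)-\bar\alpha_{\psi_\epsilon}=\epsilon\,b_\epsilon\,\E[f(b_\epsilon|Z|)]\,\big(\E|X|-\E|Z|\big)+O(\epsilon^2).
\]
If $|x|>\rho(a)$, this is positive for small $\epsilon$.

3. Let $X\sim N(a\rho(a),1-a^2)$, and let $\ell$ be its ratio \eqref{eq:ratio}. For $0<\tau<1$ put $h(t)=\E|\tau t+\sqrt{1-\tau^2}\,Z|$, an even convex function. Let $h_1$ be its secant through the endpoints of $\{\ell\ge1\}$. Then $(h-h_1)(\ell-1)\le0$ on $[0,\infty)$, and $\E h_1(|X|)=\E h_1(|Z|)$. It follows that
\[
\E\left|\tau a\rho(a)+\sqrt{1-\tau^2a^2}\,Z\right|=\E h(X)\le\E h(Z)=\sqrt{2/\pi}.
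\]
Hence $\rho(\tau a)\ge\rho(a)$. By \eqref{eq:rho}, $|a\rho(a)-\sqrt{2/\pi}|\le\sqrt{1-a^2}$, which gives the limit at $1$. For the limit at $0$, note that $\delta=a\rho(a)/\sqrt{1-a^2}$ solves $m(\delta)/m(0)=(1-a^2)^{-1/2}$. Since $m(\delta)/m(0)=1+\delta^2/2+O(\delta^4)$, we get $\delta/a\to1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:limit}]
Let $\psi(u)=\max_j|u_j|/c_j$, and let $\bU$ have the limiting law. The set $\{\psi=1\}$ has Lebesgue measure zero. By Slutsky's theorem, the limit in question is $\Prob\{\psi(\bU)>1\}$. This equals $\alpha$ if $a=0$. Otherwise, Theorem~\ref{thm:many} applied to $\sqrt\nu\,\psi$ gives, for all large $\nu$,
\[
\Prob\{\psi(\bU)>\chi_\nu/\sqrt\nu\}\le\Prob\{\psi(G)>\chi_\nu/\sqrt\nu\}.
\]
Let $\nu\to\infty$.
\end{proof}

\subsection{Balanced designs}

\begin{proof}[Proof of Lemma~\ref{lem:design}]
Take $x\sim N(0,1)$, independent of $\varepsilon$. Adding statistics cannot decrease a multiple correlation, so we may include every treatment effect at every look. At a look with $n$ subjects, balance gives the standardized error for active arm $j$ as
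\[
U_{jn}=\bar\varepsilon_{jn}-w_n\bar\varepsilon_{0n}+(1-w_n)\lambda x,\qquad w_n=\frac{(1-p)n\lambda^2}{1+(1-p)n\lambda^2},
\]
where $\bar\varepsilon_{jn}$ is the mean noise in arm $j$ and arm $0$ is the placebo. Let $U_n$ be the allocation-weighted average over the active arms. The differences $U_{jn}-U_n$ are uncorrelated with $x$ and with every $U_{n'}$, so only the $U_n$ contribute to $a$.

For $n\le n'$, direct calculation gives $\operatorname{Cov}(U_n,U_{n'})=\operatorname{Var}U_{n'}=1/(pn')+w_{n'}/\{(1-p)n'\}$. Thus $U_n/\operatorname{Var}U_n$ has independent increments, as is usual for efficient estimators \cite{jt}. In terms of $y=1/(1+n\lambda^2)$, its variance and its covariance with $x$ are
\[
I(y)=\lambda^{-2}\{p(1-p)(1/y-1)+p^2(1-y)\},\qquad b(y)=p(1-y)/\lambda .
\]
Let $1=y^{(0)}>y^{(1)}>\cdots$ correspond to the start of the trial and the successive looks. By the Cauchy--Schwarz inequality,
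\[
a^2=\sum_{l\ge1}\frac{\{b(y^{(l)})-b(y^{(l-1)})\}^2}{I(y^{(l)})-I(y^{(l-1)})}
\le\int_0^1\frac{b'(y)^2}{|I'(y)|}\,dy=\int_0^1\frac{py^2}{1-p+py^2}\,dy ,
\]
which is the first bound. With one look, put $s=1-p+py$. Then
\[
a^2=\frac{b(y)^2}{I(y)}=\frac{2-p-s-(1-p)/s}{p}\le\frac{(1-\sqrt{1-p})^2}{p},
\]
which is the second.
\end{proof}

\section{Priors on further parameters}\label{sec:further}

Suppose that several coefficients, such as the intercept and the slope on the score, receive a joint normal prior with covariance proportional to $\sigma^2$. Let $\bx\in\R^m$ be their standardized deviation from the prior mean, so that $\bx\sim N(0,I_m)$ under the prior. The standardized estimation errors then have the form $\bU\sim N(B\bx,\Omega)$, independently of $R/\sigma\sim\chi_\nu$. Assume that $\Omega$ is positive definite and put $\Sigma=\Omega+BB^T$. Define $\alpha_\psi(\bx)$ and its prior average $\bar\alpha_\psi$ as before.

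\begin{theorem}
Let $\nu\ge2$ and $\bar\alpha_\psi\le1/12$. Write $\bx=|\bx|e$ with $e$ a unit vector, and put $\br=Be$ and $a^2=\br^T\Sigma^{-1}\br$. If $|\bx|\le\rho(a)$, then $\alpha_\psi(\bx)\le\bar\alpha_\psi$. In particular, this holds whenever $|\bx|\le\sqrt{2/\pi}$.
\end{theorem}

The proof removes a centered Gaussian component by convexity. See Fogarty \cite{fogarty} for a related use of Ehrhard's inequality to compare Gaussian probabilities of convex sets.

\begin{proof}
Let $G\sim N(0,I_m-ee^T)$ be independent of the data. Then $\bU+BG\sim N(|\bx|\br,\Sigma-\br\br^T)$, so Theorem~\ref{thm:many} gives
\[
\E\,\alpha_\psi(\bx+G)\le\bar\alpha_\psi .
\]
If $a=0$, this holds with equality. By Lemma~\ref{lem:convex}, $Q=F^{-1}\circ\alpha_\psi$ is convex. A subgradient at $\bx$ therefore gives $Q(\bx+G)\ge q+T$, where $q=\min\{Q(\bx),y_0\}$ and $T$ is centered normal, possibly zero.

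For $0<t<q$ we have
\[
\log\frac{f(q+t)}{f(q-t)}=(\nu-1)\log\frac{q+t}{q-t}-2qt\ge2t\left(\frac{\nu-1}{q}-q\right)\ge0,
\]
and for $t\ge q$ we have $f(q-t)=0$. Integrating in $t$ gives $F(q+t)+F(q-t)\ge2F(q)$ for all $t\ge0$. Consequently
\[
F(q)\le\E F(q+T)\le\E\,\alpha_\psi(\bx+G)\le\bar\alpha_\psi<F(y_0).
\]
Thus $q=Q(\bx)$, and $\alpha_\psi(\bx)=F(q)\le\bar\alpha_\psi$.
\end{proof}

\end{document}
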